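\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\favg}{f_{avg}}
\newcommand{\gp}{\pi^{\mathrm{greedy}+}}

\title{Adaptive Cascade Submodular Maximization\\ via a Random Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit adaptive cascade submodular maximization, where
selecting an item reveals its state and may also end the selecting process.
Tang and Yuan proved a performance bound for their adaptive greedy plus policy
which yields a $0.12$ approximation ratio. We give a short, self-contained
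proof of their theorem, for the same policy and every value of its parameter.
The termination rule is exactly a hidden budget with an exponential
distribution. Once this budget is fixed, one averaging step bounds the optimum
by the best single item plus twice the greedy utility. The proof needs only
adaptive submodularity and adaptive monotonicity, and it raises the
approximation ratio to $1/3$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Greedy selection is the basic tool of submodular maximization
\citep{nemhauser1978}, and \citet{golovin2011} carry it over to the adaptive
setting, in which the state of an item is learned by selecting it.
\citet{tangyuan2021} add a \emph{continuation probability} to this model: after
item $i$ is selected, the process survives only with probability $\delta_i$.
Their policy $\gp$ randomizes between starting with the best single item and
selecting greedily with respect to the virtual costs $c(i)=-\ln\delta_i$. The
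mixing probability depends on a parameter $\rho\in[0,1]$. Their main theorem
states that, for adaptive monotone and adaptive cascade submodular utilities,
\begin{equation}
\label{eq:TY}
\favg(\gp)\;\ge\;\frac{\rho(1-1/e)(1-\rho)}{\rho(1-1/e)+1}\,\favg(\pi^{opt}),
\end{equation}
where $\favg$ is the expected utility and $\pi^{opt}$ is an optimal policy.

The original proof approximates the cascade by the single budget $-\ln\rho$. It
truncates the optimal policy, bounds the discarded tail, passes through three
auxiliary optimization problems, and then invokes the $1-1/e$ theorem for
budgeted adaptive submodular maximization. Our starting point is that no
approximation is needed if the budget is random. The following example
describes the idea.

\textbf{Example:} A user answers survey questions, and quits after question $i$
with probability $1-\delta_i$. A second user arrives with a private amount of
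patience $T$, exponentially distributed with mean one. She spends
$-\ln\delta_i$ of it on question $i$, and quits after the question that
overdraws it. The two users behave identically in distribution. Since a survey
policy does not depend on $T$, we may compare two policies separately for each
value of $T$.

This view removes the truncation and the auxiliary problems. Because it loses
nothing, it also lets us replace the $1-1/e$ theorem by an elementary estimate
with a factor of two, which involves no recurrence. We obtain \eqref{eq:TY}
with a better constant, and we use no earlier result as a black box.

\section{Related Work}
\label{sec:related}
The closest work is \citet{tangyuan2021}, from which we take the model, the
virtual costs and the policy. We know of no other proof of \eqref{eq:TY}.
Discarding items that are unlikely to be reached, as that proof does, goes back
to \citet{kempe2008} for linear utilities. \citet{tangyuan2019} study a
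non-adaptive cascade model with submodular utilities. \citet{kawase2018} study
submodular maximization with an unknown or random capacity, and point out that
a guarantee for every capacity gives a guarantee for a random one. In their
model the items have no random states and the overflowing item is lost, whereas
here it is kept. Comparing one greedy schedule with the optimum at all budgets
is also familiar from \citet{streeter2008}.

Our estimate for a fixed budget is a variant of a standard argument. Combining
the benefit-to-cost greedy rule with a single item is due to
\citet{wolsey1982}; see also \citet{khuller1999}. Summing conditional marginal
benefits along a run, and running one policy after another, are techniques of
\citet{golovin2011}. Adaptive knapsack bounds of the form ``a multiple of
greedy plus the best item'' appear in \citet{amanatidis2020} and
\citet[Lemma 2]{tang2021}. Representing survival probabilities by an
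exponential variable is likewise standard. Our contribution is to observe that
this representation reduces the cascade theorem to such an estimate.

\section{Preliminaries}
We begin with the model of \citet{tangyuan2021}, mostly in their notation.

\subsection{Items and States}
There is a finite nonempty set $E$ of items and a set $O$ of states. A random
realization $\Phi:E\to O$ is drawn from a known discrete prior. A \emph{partial
realization} $\psi$ assigns states to a subset $\dom(\psi)\subseteq E$. We
write $\Phi\sim\psi$ if $\Phi$ extends $\psi$, and $\psi\subseteq\psi'$ if
$\psi'$ extends $\psi$. Only partial realizations of positive probability are
considered. Given a utility function $f:2^E\times O^E\to\mathbb{R}_{\ge0}$ with
finite expectations, let
\[
h(\psi)=\Ex[f(\dom(\psi),\Phi)\mid\Phi\sim\psi],\qquad
\Delta(i\mid\psi)=\Ex[f(\dom(\psi)\cup\{i\},\Phi)\mid\Phi\sim\psi]-h(\psi).
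\]
In particular, $\Delta(i\mid\psi)=0$ for $i\in\dom(\psi)$.

\subsection{Policies and Problem Formulation}
A policy $\pi$ uses the observations so far to select a new item or to stop.
Let $S_{\pi,\Phi}$ be the sequence it selects under $\Phi$ if it is never
interrupted. After each selection $i$, an independent coin interrupts the
process with probability $1-\delta_i$, where $\delta_i\in[0,1]$; the item $i$
is kept in either case. The expected utility is $\favg(\pi)=\Ex[f(S,\Phi)]$,
where $S$ is the set selected by the end, and $\pi^{opt}$ is a maximizer of
$\favg$. (Remark~\ref{rem:objective} covers the convention under which
uninterrupted runs earn nothing.) A randomized policy is a mixture of
deterministic ones, so we take all policies other than $\gp$ to be
deterministic.

\subsection{Adaptive Cascade Submodularity and Monotonicity}
\begin{definition}[\citealp{golovin2011}]
The function $f$ is \emph{adaptive monotone} if $\Delta(i\mid\psi)\ge0$ for all
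$i$ and $\psi$. It is \emph{adaptive submodular} if
$\Delta(i\mid\psi)\ge\Delta(i\mid\psi')$ whenever $\psi\subseteq\psi'$ and
$i\notin\dom(\psi')$.
\end{definition}

\begin{definition}[\citealp{tangyuan2021}]
For $V\subseteq E\setminus\dom(\psi)$, let
\[
\Gamma(V\mid\psi)=\max_{\pi}\Ex[f(S\cup\dom(\psi),\Phi)\mid\Phi\sim\psi]-h(\psi),
\]
where $\pi$ ranges over policies that select only from $V$, and $S$ is the set
that $\pi$ selects by the end of the process. The function $f$ is
\emph{adaptive cascade submodular} if
$\Gamma(V\mid\psi)\ge\Gamma(V\mid\psi')$ for all $\psi\subseteq\psi'$, all
$V\subseteq E\setminus\dom(\psi')$ and all continuation probabilities.
\end{definition}

As \citet{tangyuan2021} observe, the second notion implies the first for
adaptive monotone functions. This is all we need from it.

\begin{lemma}
\label{lem:dr}
Let $f$ be adaptive monotone, and either adaptive submodular or adaptive
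cascade submodular. Then $\Delta(i\mid\psi)\ge\Delta(i\mid\psi')\ge0$ for all
$i\in E$ and $\psi\subseteq\psi'$.
\end{lemma}
\begin{proof}
If $i\in\dom(\psi')$, then $\Delta(i\mid\psi')=0$ and monotonicity suffices.
Otherwise the first inequality is adaptive submodularity. In the cascade case,
take $V=\{i\}$ and $\delta_i=0$. Selecting $i$ is at least as good as selecting
nothing, so $\Gamma(V\mid\psi)=\Delta(i\mid\psi)$, and likewise for $\psi'$.
\end{proof}

\section{The Adaptive Greedy Plus Policy}
In this section, we record two identities, recall the policy, and prove its
performance bound.

\subsection{Technical Lemmas}
Let $c(i)=-\ln\delta_i\in[0,\infty]$ and $c(S)=\sum_{i\in S}c(i)$.

\begin{definition}[Run with Budget $t$]
To run $\pi$ with budget $t>0$, follow $\pi$ without tossing any coins, until
it stops or the total cost of the selected items exceeds $t$. Let $S_t(\pi)$ be
the selected set, including the item that exceeds the budget, and let
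$v_t(\pi)=\Ex[f(S_t(\pi),\Phi)]$.
\end{definition}

\begin{lemma}
\label{lem:budget}
Every policy $\pi$ satisfies $\favg(\pi)=\int_0^\infty e^{-t}v_t(\pi)\,dt$.
\end{lemma}
\begin{proof}
Let $T$ be exponential with mean one and independent of $\Phi$. Condition on
$\Phi$, and write $S_{\pi,\Phi}=(s_1,\dots,s_n)$. The run with budget $T$
selects $s_k$ with probability
\[
\Pr[T\ge c(s_1)+\dots+c(s_{k-1})]=\delta_{s_1}\cdots\delta_{s_{k-1}},
\]
and so does the run with coins. Both runs select a prefix of $S_{\pi,\Phi}$,
so the two selected sets have the same distribution.
\end{proof}

\begin{lemma}
\label{lem:sum}
Suppose a procedure selects a bounded number of items $i_1,\dots,i_K$, possibly
with repetitions, and each of its decisions is determined by its earlier
observations. Let $\Psi_k$ be the partial realization observed after $k$
rounds. Then
\[
\Ex[f(\{i_1,\dots,i_K\},\Phi)]
=h(\emptyset)+\Ex\Big[\sum_{k=1}^K\Delta(i_k\mid\Psi_{k-1})\Big].
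\]
\end{lemma}
\begin{proof}
Fix a possible history of $k-1$ rounds, with observations $\psi$, after which
the procedure selects $i$. This history occurs exactly when $\Phi\sim\psi$.
Conditioned on it, the expected change of $f$ in round $k$ is therefore
$\Delta(i\mid\psi)$. Average over histories and sum over $k$.
\end{proof}

\subsection{Algorithm Design}
The policy of \citet{tangyuan2021} is built from two candidates. Each continues
until it is interrupted or no item is left.

\textbf{Candidate $\pi_A$.} Select an item $i^*$ that maximizes
$\Ex[f(\{i\},\Phi)]$, or equivalently $\Delta(i\mid\emptyset)$. Then select the
other items in any order.

\textbf{Candidate $\pi_B$.} Given the current observations $\psi$, select a
remaining item that maximizes $\Delta(i\mid\psi)/c(i)$. Here $x/\infty=0$, and
$x/0=\infty$ for $x>0$. Any fixed convention for ties and for $0/0$ may be
used.

For $\rho\in[0,1]$, put $\beta=\rho(1-1/e)$. The policy $\gp$ runs $\pi_A$ with
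probability $\beta/(1+\beta)$ and $\pi_B$ with probability $1/(1+\beta)$.

\subsection{Performance Analysis}
We can now prove the main theorem, which contains \eqref{eq:TY}.

\begin{theorem}
\label{thm:main}
Let $f$ be adaptive monotone, and either adaptive submodular or adaptive
cascade submodular. For every $\rho\in[0,1]$,
\[
\favg(\gp)\;\ge\;\frac{\min\{\beta,1/2\}}{1+\beta}\,\favg(\pi^{opt})
\;\ge\;\frac{\rho(1-1/e)(1-\rho)}{\rho(1-1/e)+1}\,\favg(\pi^{opt}).
\]
\end{theorem}
\begin{proof}
Fix a budget $t>0$ and a policy $\pi$. Under the same realization $\Phi$, let
$S=S_t(\pi)$ and $G=S_t(\pi_B)$. Let $\Psi$ be the final partial realization of
the greedy run, and let $W=\sum_k\Delta(i_k\mid\Psi_{k-1})$ be the sum of the
marginal benefits along that run. Since all terms in Lemma~\ref{lem:sum} are
non-negative,
\begin{equation}
\label{eq:AB}
\Ex[W]\le v_t(\pi_B)\qquad\text{and}\qquad
\Delta(i^*\mid\emptyset)\le v_t(\pi_A).
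\end{equation}

We first show that $\Delta(i\mid\Psi)\le c(i)W/t$ for every item $i$ of finite
cost. We may assume $\Delta(i\mid\Psi)>0$. Then $i\notin G$, so the greedy run
was stopped by the budget. Its benefits sum to $W$ and its costs sum to more
than $t$, so in some round it selected an item with benefit-to-cost ratio at
most $W/t$. Item $i$ was available in that round, so its ratio was also at most
$W/t$. By Lemma~\ref{lem:dr}, its marginal benefit has not increased since,
which proves the claim.

The items of $S$ other than the last have total cost at most $t$, and the last
has marginal benefit at most $\Delta(i^*\mid\emptyset)$ by Lemma~\ref{lem:dr}.
Hence, under every realization,
\begin{equation}
\label{eq:rest}
\sum_{i\in S}\Delta(i\mid\Psi)\le W+\Delta(i^*\mid\emptyset).
\end{equation}

The set $S\cup G$ can be selected by performing the two runs one after the
other, in either order, where the second run starts afresh and ignores what the
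first has seen. It follows that
\begin{align}
v_t(\pi)&\le\Ex[f(S\cup G,\Phi)]\label{eq:c1}\\
&\le v_t(\pi_B)+\Ex\Big[\sum_{i\in S}\Delta(i\mid\Psi)\Big]\label{eq:c2}\\
&\le v_t(\pi_A)+2v_t(\pi_B).\label{eq:c3}
\end{align}
Inequality \eqref{eq:c1} is Lemma~\ref{lem:sum} with $\pi$ run first, since the
second run adds non-negative terms. Inequality \eqref{eq:c2} is
Lemma~\ref{lem:sum} with $\pi_B$ run first: the observations accumulated during
the second run extend $\Psi$, so by Lemma~\ref{lem:dr} each $i\in S$ adds at
most $\Delta(i\mid\Psi)$. Inequality \eqref{eq:c3} follows from \eqref{eq:rest}
and \eqref{eq:AB}.

Taking $\pi=\pi^{opt}$ and integrating against $e^{-t}$, Lemma~\ref{lem:budget}
gives $\favg(\pi^{opt})\le\favg(\pi_A)+2\favg(\pi_B)$. Therefore
\[
\favg(\gp)=\frac{\beta\favg(\pi_A)+\favg(\pi_B)}{1+\beta}
\ge\frac{\min\{\beta,1/2\}}{1+\beta}\,\favg(\pi^{opt}).
\]
Finally, $\beta(1-\rho)\le\min\{\beta,1/2\}$, because
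$\beta(1-\rho)\le\rho(1-\rho)\le1/4$.
\end{proof}

Substituting $\beta=1/2$ and $\beta=\sqrt{2-1/e}-1$ gives the following ratios.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, $\gp$ is a
$1/3$-approximation for $\rho=\frac{e}{2(e-1)}$. For the value
$\rho=\frac{\sqrt{e(2e-1)}-e}{e-1}$ chosen by \citet{tangyuan2021}, its
approximation ratio is at least $1-(2-1/e)^{-1/2}>0.217$.
\end{corollary}

\begin{remark}
\label{rem:objective}
Read literally, formula (1) of \citet{tangyuan2021} gives utility zero to a run
that is never interrupted. Theorem~\ref{thm:main} holds for that objective too.
The proof of Lemma~\ref{lem:dr} is unchanged, because it takes $\delta_i=0$. In
the notation of Lemma~\ref{lem:budget}, the budget $T$ is first exceeded by
$s_k$ with probability $(1-\delta_{s_k})\delta_{s_1}\cdots\delta_{s_{k-1}}$,
which is the probability of an interruption right after $s_k$. So the literal
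objective equals
\[
\Ex\big[f(S_T(\pi),\Phi)\,\mathbf{1}\{T<c(S_{\pi,\Phi})\}\big]
\le\int_0^{c(E)}e^{-t}v_t(\pi)\,dt.
\]
Equality holds for $\pi_A$ and $\pi_B$, whose sequences contain all of $E$. It
thus suffices to integrate \eqref{eq:c1}--\eqref{eq:c3} over $0<t<c(E)$ instead
of over all $t>0$.
\end{remark}

\section{Conclusion}
In this paper, we showed that the guarantee of the adaptive greedy plus policy
follows from an exact description of the cascade as a random budget, together
with one averaging step. The argument applies to all adaptive monotone and
adaptive submodular utilities and gives a $1/3$ approximation ratio. We chose
the estimate for a fixed budget for its brevity, and we do not claim that this
ratio is tight.

\end{document}
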